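\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\code}[1]{\mathcal{#1}}
\newcommand{\const}[1]{\mathsf{#1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\GF}{GF}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Information Sets Determine the PIR Capacity of Linear Codes Only up to a Square-Root Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $f$ files stored on noncolluding nodes with a linear code of dimension $k$. Let $M=\min\{k,f\}$. For $M\to\infty$, we construct two codes over the same field with exactly the same information sets, such that one has PIR capacity at least $1/2-o(1)$ and the other at most $(2+o(1))/\sqrt{M}$. Here the capacity is taken over all one-round, zero-error protocols, linear or not. The order of this gap is the largest possible: if two codes of minimum distance at least two have the same generalized Hamming weights, then their capacities differ by a factor of at most $\sqrt{M}+2$. The main tool is a lower bound on the repair bandwidth of high-rate Reed-Solomon codes that holds for nonlinear schemes acting jointly on any number of codewords.
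\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor \emph{et al.} \cite{CGKS}, a user downloads one of $f$ files from a set of nodes so that no single node learns which one. The PIR rate is the file size divided by the amount of downloaded data, and its supremum is the PIR capacity. Sun and Jafar found the capacity for replicated data \cite{SJ}. For a distributed storage system (DSS) that uses a maximum distance separable (MDS) code, protocols were given in \cite{TE}, and the capacity, known as the MDS-PIR capacity, was found in \cite{BU}.

Lin, Kumar, Rosnes, and Graell i Amat \cite{LKRG,KLRG} gave a protocol for general linear storage codes whose rate is computed from the information sets of the code. They showed that it reaches the MDS-PIR capacity for cyclic and Reed-Muller codes, and that the generalized Hamming weights give an obstruction to doing so. They also pointed out that the capacity of a general linear code is unknown. In \cite{Limit}, the same authors proved that the protocol is optimal whenever it reaches the MDS-PIR capacity, and they raised the rate for other codes by querying the nodes asymmetrically. All of these rates and bounds depend on the code only through its information sets, i.e., through its matroid.

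In this paper, we determine how closely any result of this kind can approach the capacity in the worst case. Let $k$ be the code dimension and $M=\min\{k,f\}$. For codes of minimum distance at least two, we show that the generalized Hamming weights determine the capacity within a factor of $\sqrt{M}+2$ (Corollary~\ref{cor:upper}). Our main result is that the complete list of information sets does no better, up to a constant. We construct two codes with the same information sets whose capacities differ by a factor of at least $(1/4-o(1))\sqrt{M}$ as $M\to\infty$ (Theorem~\ref{thm:main}). With other parameters, changing a single evaluation point in the construction moves the capacity from nearly $0$ to nearly $1$ and leaves the information sets unchanged (Corollary~\ref{cor:zeroone}). Throughout, the nodes do not collude, and protocols have one round and zero error, but their responses may be arbitrary functions of the stored data.

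The construction turns retrieval into the repair of one symbol of a Reed-Solomon (RS) code. For one of the two codes, repair is cheap by the trace method of Guruswami and Wootters \cite{GW}, with an evaluation point outside the field of the other points, as in Tamo, Ye, and Barg \cite{TYB}. The difficulty is to prove that repair is expensive for the other code. The cut-set bound cannot do this, since it is the same for both. The stronger bound in \cite{GW} concerns linear schemes for one codeword, and nonlinear schemes can outperform linear ones \cite{CT}. The closest result we know of is due to Sun \cite{Sun}: allowing nonlinear schemes, a $[4,2]$ MDS code meets the cut-set bound exactly when its cross-ratio lies outside the prime field. We need a gap that grows with the length. Theorem~\ref{thm:repair} provides it by combining the Fourier approach to leakage in secret sharing \cite{BDIR} with the method of multiplicities for Kakeya sets \cite{DKSS}.

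Notation: We write $\Nat{a}=\{1,\ldots,a\}$. Entropy, mutual information, and expectation are denoted by $\HH$, $\II$, and $\EE$. A set used as a subscript or superscript denotes the corresponding tuple, e.g., $A_{\set{S}}=(A_j)_{j\in\set{S}}$. The $\theta$-th unit vector of length $f$ is $\bm{\delta}_\theta$, and $\log$ has base $2$. Information is measured in symbols of the storage field, except in Section~\ref{sec:repair}, where it is measured in bits.

\section{Preliminaries and System Model}

\subsection{Definitions}

Let $\code{C}$ be an $[n,k]$ linear code over $\GF(q)$.

\begin{definition}
An \emph{information set} of $\code{C}$ is a set of $k$ coordinates whose columns in a generator matrix are linearly independent. Equivalently, the other $n-k$ columns of a parity-check matrix are linearly independent.
\end{definition}

\begin{definition}
For $\set{S}\subseteq\Nat{n}$, let $s(\set{S})$ be the dimension of the subcode of words that vanish outside $\set{S}$. The \emph{generalized Hamming weights} \cite{Wei} of $\code{C}$ are
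\[
d_s=\min\{|\set{S}|\colon s(\set{S})\ge s\},\quad 0\le s\le k.
\]
\end{definition}

Thus $d_0=0$, and $d_1$ is the minimum distance. The generator columns outside $\set{S}$ have rank $k-s(\set{S})$, and the parity-check columns in $\set{S}$ have rank $|\set{S}|-s(\set{S})$. In particular, the information sets determine the generalized Hamming weights.

\subsection{System Model}

The DSS holds $f\ge2$ independent files $X^{(1)},\ldots,X^{(f)}$, each uniformly distributed over the $\beta\times k$ matrices over $\GF(q)$. Each of the $\beta$ rows, or \emph{stripes}, of a file is encoded with $\code{C}$. Node $j\in\Nat{n}$ keeps the $j$-th symbol of all $\beta f$ codewords.

\subsection{Privacy Model}

To request file $\theta\in\Nat{f}$, the user draws a finitely supported random variable $Q$, independent of the files, whose distribution may depend on $\theta$. It specifies a query $Q_j$ for each node $j$. The response $A_j$ is a function of $Q_j$ and the content of node $j$, with values in a finite alphabet determined by $Q_j$.

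\begin{definition}
Such a scheme is a \emph{PIR protocol} if it has the following two properties.
\begin{enumerate}
\item Privacy: for each $j$, the distribution of $Q_j$ does not depend on $\theta$.
\item Recovery: for each $\theta$, the file $X^{(\theta)}$ is a function of $Q$ and $A_1,\ldots,A_n$.
\end{enumerate}
\end{definition}

\begin{definition}
Let $D_j$ be the expected base-$q$ logarithm of the size of the response alphabet of node $j$, and let $D=\sum_jD_j$. The \emph{PIR capacity} $\const{C}_f(\code{C})$ is the supremum of the rate $\beta k/D$ over all $\beta$ and all PIR protocols. The \emph{download cost} per stripe is $\const{D}_f(\code{C})=k/\const{C}_f(\code{C})$.
\end{definition}

Rounding the responses up to whole symbols would not change the capacity, since a protocol can be repeated. Setting one file to zero shows that $\const{C}_f(\code{C})$ is nonincreasing in $f$. We denote its limit by $\const{C}_\infty(\code{C})$.

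We have $\HH(A_j|Q)\le D_j$. Moreover, for any set $\set{M}$ of files,
\begin{equation}\label{eq:privacy}
\HH(A_j|Q,X^{\set{M}})=\HH(A_j|Q_j,X^{\set{M}}),
\end{equation}
and by privacy this quantity does not depend on $\theta$.

\begin{lemma}\label{lem:sum}
The cost $\const{D}_f$ is additive over direct sums of codes. It does not change when a generator matrix is regarded as a matrix over a finite extension field.
\end{lemma}
\begin{IEEEproof}
Protocols for the summands can be repeated to reach a common $\beta$ and then run side by side. Conversely, take a protocol for the direct sum and set the data of all summands but one to zero. The user can compute the responses of the zeroed nodes, so the remaining nodes run a protocol for the remaining summand. Adding up the downloads gives the first claim. For the second, a protocol with $\beta$ stripes over an extension of degree $a$ is the same as a protocol with $a\beta$ stripes over the original field, and the two rates are equal.
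\end{IEEEproof}

\section{Bounds From the Generalized\\ Hamming Weights}\label{sec:weights}

In this section, we bound the download cost from both sides in terms of $d_1,\ldots,d_k$. All codes in this section have $d_1\ge2$.

\subsection{Intersections of Information Sets}

The rate matrix of \cite{LKRG} has $\nu$ rows, each containing an information set, and it is useful when every coordinate is left out of some row. The next quantity measures how far a code is from allowing this.

\begin{definition}
For an integer $\nu\ge1$, let $e_\nu$ be the smallest size of an intersection $\set{I}_1\cap\cdots\cap\set{I}_\nu$ of information sets.
\end{definition}

\begin{lemma}\label{lem:union}
We have
\begin{equation}\label{eq:enu}
e_\nu=\max_{0\le s\le k}\bigl(\nu s-(\nu-1)d_s\bigr).
\end{equation}
If $e_\nu>0$, there are information sets $\set{I}_1,\ldots,\set{I}_\nu$ and a set $\set{S}$, with $s=s(\set{S})$, such that
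\begin{enumerate}
\item $|\set{I}_i\cap\set{S}|=s$ for all $i$,
\item each $j\in\set{S}$ lies in at least $\nu-1$ of the sets $\set{I}_i$, and
\item $s\ge e_\nu+\nu-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By the matroid union theorem \cite[Ch.~42]{Sch}, in a matroid on $\Nat{n}$ with rank function $\rho$, the largest union of $\nu$ bases has size $\min_{\set{S}}(n-|\set{S}|+\nu\rho(\set{S}))$. For the parity-check columns, this gives
\[
e_\nu=\max_{\set{S}}\bigl(\nu s(\set{S})-(\nu-1)|\set{S}|\bigr),
\]
which is \eqref{eq:enu}. Take a maximizing $\set{S}$ and information sets whose intersection has size $e_\nu$. The parity-check columns in $\set{S}\setminus\set{I}_i$ are independent, so
\begin{align*}
|\set{S}|-e_\nu&\le\Bigl|\bigcup_i(\set{S}\setminus\set{I}_i)\Bigr|\le\sum_i|\set{S}\setminus\set{I}_i|\\
&\le\nu(|\set{S}|-s)=|\set{S}|-e_\nu.
\end{align*}
Hence the sets $\set{S}\setminus\set{I}_i$ are disjoint and have size $|\set{S}|-s$, which proves 1) and 2). Since $e_\nu>0$, we have $s\ge1$, and then $d_1\ge2$ gives $|\set{S}|>s$. Now 3) follows from $s=e_\nu+(\nu-1)(|\set{S}|-s)$.
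\end{IEEEproof}

\begin{example}
The $[5,3]$ code in \cite[Ex.~1]{LKRG} has $(d_1,d_2,d_3)=(2,3,5)$. By \eqref{eq:enu}, $(e_1,e_2,e_3)=(3,1,0)$. The value $e_3=0$ corresponds to the three-row rate matrix given there.
\end{example}

\subsection{Bounds on the Download Cost}

The protocol below uses random queries as in \cite{TE,KLRG}. The converse applies the recursion of \cite{BU,Limit} to a shortened code.

\begin{theorem}\label{thm:bounds}
Let $\nu\ge1$ and $\sigma_\nu=\sum_{m=0}^{f-1}(1-1/\nu)^m$. Then
\begin{align}
\const{D}_f(\code{C})&\le\nu(k-e_\nu)+fe_\nu,\label{eq:ach}\\
\const{D}_f(\code{C})&\ge k+(e_\nu+\nu-1)(\sigma_\nu-1)\quad\text{if }e_\nu>0.\label{eq:conv}
\end{align}
\end{theorem}
\begin{IEEEproof}
For \eqref{eq:ach}, let $\beta=1$ and take information sets whose intersection $\set{J}=\set{I}_1\cap\cdots\cap\set{I}_\nu$ has size $e_\nu$. The nodes in $\set{J}$ send their $f$ symbols. For each $i\in\Nat{\nu-1}$, the user draws an independent uniform vector $\bm{u}_i\in\GF(q)^f$, and each node in $\set{I}_i\setminus\set{J}$ returns the inner product of its content with $\bm{u}_i$. Since $\set{I}_i$ is an information set, the user can compute this inner product for every node. Each $j\in\set{I}_\nu\setminus\set{J}$ is missing from some $\set{I}_i$. Fix one such $i$ and let node $j$ also return the inner product with $\bm{u}_i+\bm{\delta}_\theta$. The user now knows the symbols of file $\theta$ on $\set{I}_\nu$. Every node sees only independent uniform vectors, and the download is as stated.

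For \eqref{eq:conv}, take $\set{S}$, $s$, and $\set{I}_1,\ldots,\set{I}_\nu$ from Lemma~\ref{lem:union}. Given a protocol, put
\[
h_j(m)=\HH\bigl(A_j\big|Q,X^{(m+1)},\ldots,X^{(f)}\bigr)
\]
and $h(m)=\sum_{j\in\set{S}}h_j(m)$. By \eqref{eq:privacy}, these numbers do not depend on the request, and $h(0)=0$.

Let file $m$ be requested, and let $W$ consist of $Q$, the files $m+1,\ldots,f$, and the contents of all nodes outside $\set{S}$. Then $\HH(X^{(m)}|W)=s\beta$, and $(W,A_{\set{S}})$ determines $X^{(m)}$. The $k-s$ generator columns in $\set{I}_i\setminus\set{S}$ span all columns outside $\set{S}$. Hence the contents of the nodes in $\set{I}_i\cap\set{S}$ are independent of each other and of the nodes outside $\set{S}$. Therefore,
\begin{align*}
h(m)&\ge\HH(A_{\set{S}}|W)=s\beta+\HH(A_{\set{S}}|W,X^{(m)})\\
&\ge s\beta+\sum_{j\in\set{I}_i\cap\set{S}}h_j(m-1).
\end{align*}
Averaging over $i$ gives $h(m)\ge s\beta+(1-1/\nu)h(m-1)$. When file $f$ is requested, the same averaging gives
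\begin{align*}
D&\ge\HH(A_{\Nat{n}}|Q)=k\beta+\HH(A_{\Nat{n}}|Q,X^{(f)})\\
&\ge k\beta+(1-1/\nu)h(f-1)\ge k\beta+s\beta(\sigma_\nu-1).
\end{align*}
Since $s\ge e_\nu+\nu-1$, this proves \eqref{eq:conv}.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
Let $\code{C}$ and $\code{C}'$ be linear codes of dimension $k$, over any finite fields, with the same generalized Hamming weights and with $d_1\ge2$. Then
\[
\frac{\const{C}_f(\code{C})}{\const{C}_f(\code{C}')}\le\sqrt{\min\{k,f\}}+2,
\qquad
\frac{\const{C}_\infty(\code{C})}{\const{C}_\infty(\code{C}')}\le\frac{\sqrt{k}}{2}+2.
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:enu}, the codes have the same numbers $e_\nu$. We apply \eqref{eq:ach} to $\code{C}'$ and \eqref{eq:conv} to $\code{C}$.

If $f\le k$, take $\nu=\lceil\sqrt f\,\rceil$. We have $\const{D}_f(\code{C})\ge(k-e_\nu)+\sigma_\nu e_\nu$, which is trivial when $e_\nu=0$. So the ratio is at most $\max\{\nu,f/\sigma_\nu\}$. From $(1-1/\nu)^f\le(1+f/\nu)^{-1}$ we get $\sigma_\nu\ge\nu f/(\nu+f)$, and the ratio is at most $\sqrt f+1$.

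If $f\ge k$, take the largest $\nu$ with $e_\nu>0$. It exists and is at most $k$, by $e_1=k$ and part 3) of Lemma~\ref{lem:union}. Since $e_{\nu+1}=0$, we have $\const{D}_f(\code{C}')\le(\nu+1)k$. Since $f\ge\nu$,
\[
\sigma_\nu-1=(\nu-1)\bigl(1-(1-1/\nu)^{f-1}\bigr)\ge(\nu-1)/2.
\]
The ratio is therefore at most
\[
\frac{(\nu+1)k}{k+(\nu-1)^2/2}\le2+\sqrt{k/2}.
\]
As $f\to\infty$, we have $\sigma_\nu\to\nu$. The denominator can then be replaced by $k+(\nu-1)^2$, which gives $2+\sqrt k/2$.
\end{IEEEproof}

\section{Nonlinear Repair of Reed-Solomon Codes}\label{sec:repair}

In this section, we prove the inequality behind our main converse. Let $\alpha_0,\ldots,\alpha_N$ be distinct elements of $\KK=\GF(q_0)$, and let $r$ and $t$ be integers with $1\le r<t\le N/2$. Consider the $[N+1,N+1-r]$ generalized RS code
\begin{equation}\label{eq:rs}
\code{R}=\Bigl\{\bm{y}\in\KK^{N+1}\colon\sum_{j=0}^N\alpha_j^iy_j=0,\ 0\le i<r\Bigr\},
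\end{equation}
and put
\begin{equation}\label{eq:mu}
N'=(N-t)\Bigl(1-\frac{2r}{N}\Bigr),\quad
\gamma=\frac{\log q_0}{\log(t/r)},\quad
\mu=\frac{N'}{\gamma}.
\end{equation}

\subsection{Curves Through Small Sets}

A \emph{curve} in $\KK^L$ is a vector $\bm{p}(x)$ of $L$ polynomials over $\KK$, each of degree less than $r$. Given sets $\set{S}_1,\ldots,\set{S}_N\subseteq\KK^L$, we call a curve \emph{heavy} if $\bm{p}(\alpha_j)\in\set{S}_j$ for at least $t$ indices $j\in\Nat{N}$, and \emph{light} otherwise.

The next lemma is a variant of the Kakeya bound for curves of Dvir, Kopparty, Saraf, and Sudan \cite{DKSS}. A random projection removes the dependence on $L$. Green and Ruzsa \cite{GR} used projections and tensor powers in a similar way to turn Kakeya bounds for lines into entropy inequalities.

The multiplicity of $P\in\KK[x_1,\ldots,x_b]$ at $\bm{a}$ is the least degree of a monomial in $P(\bm{a}+\bm{x})$. We need three standard facts \cite[Sec.~2]{DKSS}.
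\begin{enumerate}
\item The multiplicity at $\bm{a}$ is at least $\ell$ if and only if all $\binom{\ell+b-1}{b}$ Hasse derivatives of order less than $\ell$ vanish at $\bm{a}$. A Hasse derivative of order $i$ does not raise the degree and lowers the multiplicity by at most $i$.
\item The multiplicity of $P(\bm{p}(x))$ at $\alpha$ is at least that of $P$ at $\bm{p}(\alpha)$.
\item If $P\ne0$, its multiplicities at the points of $\KK^b$ sum to at most $q_0^{b-1}\deg P$.
\end{enumerate}

\begin{lemma}\label{lem:curves}
Let $\lambda\ge0$, and suppose that $|\set{S}_j|\le2^\lambda$ for all $j\in\Nat{N}$. Then the set $\Omega=\{\bm{p}(\alpha_0)\colon\bm{p}\text{ heavy}\}$ satisfies
\[
|\Omega|\le q_0\bigl(N2^\lambda\bigr)^\gamma.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $q_0^b\le|\Omega|<q_0^{b+1}$ for an integer $b\ge1$. For a uniformly random linear map $\pi\colon\KK^L\to\KK^b$, the expected number of ordered pairs in $\Omega^2$ with equal images is at most
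\[
|\Omega|+|\Omega|^2q_0^{-b}\le2|\Omega|^2q_0^{-b}.
\]
By the Cauchy-Schwarz inequality, some $\pi$ has $|\pi(\Omega)|\ge q_0^b/2$. Fix it and let $\set{T}=\bigcup_j\pi(\set{S}_j)$.

Suppose that $|\set{T}|<(t/r)^b$. Then, for a sufficiently large integer $\ell$,
\[
|\set{T}|\binom{r\ell+b-1}{b}<\binom{t\ell+b}{b}.
\]
So there is a nonzero polynomial $P$ in $b$ variables, of degree at most $t\ell$, with multiplicity at least $r\ell$ at every point of $\set{T}$.

Let $P'$ be a Hasse derivative of $P$ of order less than $\ell$, and let $\bm{p}$ be heavy. The univariate polynomial $P'(\pi(\bm{p}(x)))$ has degree at most $(r-1)t\ell$. It has multiplicity greater than $(r-1)\ell$ at $t$ distinct points, so it is zero. Evaluating at $\alpha_0$, we see that $P$ has multiplicity at least $\ell$ at every point of $\pi(\Omega)$. Fact 3) gives $\ell q_0^b/2\le t\ell q_0^{b-1}$, which contradicts $2t\le N<q_0$.

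Hence $(t/r)^b\le|\set{T}|\le N2^\lambda$. Raising this to the power $\gamma$ gives $q_0^b\le(N2^\lambda)^\gamma$, and the lemma follows.
\end{IEEEproof}

\subsection{Information About an Erased Symbol}

We now expand the responses in characters, as Benhamouda, Degwekar, Ishai, and Rabin did for leakage from secret shares over prime fields \cite{BDIR}. In our setting, the responses may have many nontrivial Fourier coefficients of maximal size. We control these with Lemma~\ref{lem:curves}.

\begin{theorem}\label{thm:repair}
Take $L$ independent uniform codewords of $\code{R}$, and let $Y_j\in\KK^L$ consist of their $j$-th symbols. For $j\in\Nat{N}$, let $A_j$ be an arbitrary function of $Y_j$. Then, with $\mu$ as in \eqref{eq:mu},
\[
\sum_{j=1}^N\HH(A_j)\ge\mu\,\II(Y_0;A_1,\ldots,A_N).
\]
\end{theorem}
\begin{IEEEproof}
Write $A=(A_1,\ldots,A_N)$ and fix a value $\bm{a}$ of positive probability. Put
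\[
P_j=\Pr[A_j=a_j],\quad
\iota=\sum_{j=1}^N\log\frac1{P_j},\quad
\eta=\frac{\prod_jP_j}{\Pr[A=\bm{a}]}.
\]
Products over $j$ range over $\Nat{N}$.

\emph{Step 1. Fourier expansion.}
Let $\chi$ be a nontrivial additive character of $\KK$. For $\bm{w}\in\KK^L$, define
\begin{align*}
\psi_j(\bm{w})&=\EE\bigl[\chi(-\bm{w}\cdot Y_j)\big|A_j=a_j\bigr],\\
\phi(\bm{w})&=\EE\bigl[\chi(\bm{w}\cdot Y_0)\big|A=\bm{a}\bigr].
\end{align*}
Both have modulus at most $1$. Each $Y_j$ is uniform, so the indicator of $A_j=a_j$ equals $P_j\sum_{\bm{w}}\psi_j(\bm{w})\chi(\bm{w}\cdot Y_j)$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{\bm{w}}|\psi_j(\bm{w})|^2=1/P_j.
\end{equation}
By \eqref{eq:rs}, the mean of $\chi(\sum_{j=0}^N\bm{w}_j\cdot Y_j)$ is $1$ if some curve has $\bm{p}(\alpha_j)=\bm{w}_j$ for $j=0,\ldots,N$, and it is $0$ otherwise. Multiplying the expansions of the $N$ indicators, we obtain
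\begin{equation}\label{eq:fourier}
\phi(\bm{w})=\eta\sum_{\bm{p}\colon\bm{p}(\alpha_0)=\bm{w}}\ \prod_j\psi_j(\bm{p}(\alpha_j)).
\end{equation}

\emph{Step 2. The light curves.}
Let $\lambda=\iota/N'$ and
\[
\set{S}_j=\bigl\{\bm{w}\colon|\psi_j(\bm{w})|^2\ge2^{-\lambda}/P_j\bigr\}.
\]
By \eqref{eq:parseval}, $|\set{S}_j|\le2^\lambda$. Put $G(\bm{p})=\prod_j|\psi_j(\bm{p}(\alpha_j))|^2$. The $j$-th factor is always at most $1/P_j$. For a light curve, it is less than $2^{-\lambda}/P_j$ for at least $N-t$ indices. Hence
\begin{equation}\label{eq:light}
G(\bm{p})\le2^{\iota-(N-t)\lambda}\quad\text{for light }\bm{p}.
\end{equation}

Let $\set{W}$ run through the $N$ cyclic intervals of length $r$ in $\Nat{N}$. Each index lies in $r$ of them. For each $\set{W}$, evaluation at the points $\alpha_j$, $j\in\set{W}$, is a bijection from the curves to $(\KK^L)^r$. H\"older's inequality and \eqref{eq:parseval} therefore give
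\begin{align}
\sum_{\bm{p}}G(\bm{p})^{r/N}
&\le\prod_{\set{W}}\Bigl(\sum_{\bm{p}}\prod_{j\in\set{W}}|\psi_j(\bm{p}(\alpha_j))|^2\Bigr)^{1/N}\notag\\
&=2^{r\iota/N}.\label{eq:holder}
\end{align}
Write $G^{1/2}=G^{1/2-r/N}G^{r/N}$, where $1/2-r/N>0$. By \eqref{eq:light} and \eqref{eq:holder},
\begin{align}
\sum_{\bm{p}\text{ light}}G(\bm{p})^{1/2}
&\le2^{(1/2-r/N)(\iota-(N-t)\lambda)+r\iota/N}\notag\\
&=2^{(\iota-N'\lambda)/2}=1.\label{eq:tail}
\end{align}

\emph{Step 3. The conditional distribution of $Y_0$.}
Let $\Omega$ be as in Lemma~\ref{lem:curves}. For $\bm{w}\notin\Omega$, all curves in \eqref{eq:fourier} are light, so \eqref{eq:tail} gives $\sum_{\bm{w}\notin\Omega}|\phi(\bm{w})|\le\eta$. By Fourier inversion and Lemma~\ref{lem:curves}, every $\bm{y}\in\KK^L$ satisfies
\begin{align*}
q_0^L\Pr[Y_0=\bm{y}|A=\bm{a}]
&\le\sum_{\bm{w}}|\phi(\bm{w})|\le|\Omega|+\eta\\
&\le q_0\bigl(N2^\lambda\bigr)^\gamma(1+\eta).
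\end{align*}
Take logarithms and average over $(\bm{y},\bm{a})$ distributed as $(Y_0,A)$. The left side becomes $\II(Y_0;A)$. On the right side, $\EE[\iota]=\sum_j\HH(A_j)$ and $\EE[\eta]\le1$, so $\EE[\log(1+\eta)]\le1$ by Jensen's inequality. Thus
\begin{equation}\label{eq:almost}
\II(Y_0;A)\le\frac1\mu\sum_j\HH(A_j)+\log q_0+\gamma\log N+1.
\end{equation}

\emph{Step 4. Removing the constant.}
The last three terms in \eqref{eq:almost} do not depend on $L$ or on the functions $A_j$. Apply \eqref{eq:almost} to $T$ independent copies of the system, which together contain $TL$ codewords. The mutual information and the entropies are multiplied by $T$. Divide by $T$ and let $T\to\infty$.
\end{IEEEproof}

If the responses determine $Y_0$, then $\II(Y_0;A)=L\log q_0$. Taking $t=\lfloor N/\log(N/r)\rfloor$ gives the following.

\begin{corollary}
As $N/r\to\infty$, any scheme that repairs one coordinate of $L$ codewords of $\code{R}$, with each of the other $N$ nodes sending a function of its $L$ symbols, downloads at least $(1-o(1))N\log(N/r)$ bits per codeword. The bound is uniform in $L$ and in the field.
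\end{corollary}

Up to the factor $1-o(1)$, this is the bound proved in \cite{GW} for linear schemes with $L=1$. For full-length RS codes in characteristic two it is asymptotically tight, by the scheme of Dau and Milenkovic \cite{DM}.

\section{Codes With the Same Information Sets}\label{sec:codes}

\subsection{Code Construction}

Fix integers $\nu\ge2$ and $2\le r<t\le N/2$. Let $q_0$ be the least power of two greater than $N$, and let
\[
\KK=\GF(q_0)\subset\FF=\GF(q_0^r).
\]
Choose distinct $\alpha_1,\ldots,\alpha_N\in\KK$. We start from a generalized RS code, split its symbol $y_0$ into $\nu$ additive shares, and repeat each of its other symbols $\nu$ times.

\begin{definition}
For $\alpha\in\FF\setminus\{\alpha_1,\ldots,\alpha_N\}$, the code $\code{C}_\alpha$ over $\FF$ consists of the words
\[
(z_1,\ldots,z_\nu,\underbrace{y_1,\ldots,y_1}_{\nu},\ldots,\underbrace{y_N,\ldots,y_N}_{\nu})
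\]
such that, with $y_0=z_1+\cdots+z_\nu$,
\begin{equation}\label{eq:checks}
\alpha^iy_0+\sum_{j=1}^N\alpha_j^iy_j=0,\quad0\le i<r.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:same}
The code $\code{C}_\alpha$ has dimension $k=N+\nu-r$ and minimum distance two. Its information sets do not depend on $\alpha$.
\end{lemma}
\begin{IEEEproof}
View \eqref{eq:checks} as a system in the $N+\nu$ variables $z_1,\ldots,z_\nu,y_1,\ldots,y_N$. Its matrix is a Vandermonde matrix in which only the column of $\alpha$ is repeated. So it has rank $r$, and $r$ columns are independent exactly when at most one of them belongs to a share $z_l$. Hence a set of $k$ coordinates is an information set exactly when it contains at most one copy of each $y_j$ and at least $\nu-1$ shares.

A word with $y_j\ne0$ for some $j\in\Nat{N}$ has weight at least $\nu$. The remaining words form a single parity-check code on the shares, which has minimum distance two.
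\end{IEEEproof}

We compare two choices of $\alpha$. Let $\xi$ be such that $\FF=\KK(\xi)$, and let $\alpha_0\in\KK\setminus\{\alpha_1,\ldots,\alpha_N\}$.

\subsection{PIR Protocol for $\code{C}_\xi$}

Let $\beta=\nu-1$, and let $\Tr\colon\FF\to\KK$ be the trace. All random vectors below are independent and uniform.

\subsubsection*{Step 1. Download the Repeated Symbols}
For each $j\in\Nat{N+1-r}$, the user runs the protocol of \cite{SRR} on the $\nu$ copies of $y_j$. One copy receives a random vector in $\FF^{\beta f}$. Each other copy receives the same vector plus the unit vector of a different stripe of file $\theta$. Every copy returns the inner product of its query with its content. The differences give $y_j$ in all $\beta$ stripes of file $\theta$, and \eqref{eq:checks} then gives all of $y_0,\ldots,y_N$.

\subsubsection*{Step 2. Download the Shares}
For each stripe and each $l\in\Nat{\nu-1}$, the user draws a random $\bm{u}\in\FF^f$. For any symbol $c$ of this stripe, let $\bar c=\sum_mu_mc^{(m)}$, where $c^{(m)}$ is its value in file $m$. The node of $z_l$ receives $\bm{u}+\bm{\delta}_\theta$, and the other share nodes receive $\bm{u}$. They return the inner products with their $f$ symbols of the stripe. These responses add up to $\bar y_0+z_l^{(\theta)}$.

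For each $j\in\Nat{N}$, the first copy of $y_j$ receives $\bm{u}$ and returns $\Tr(\bar y_j)$, which costs $1/r$ of a symbol. The barred symbols satisfy \eqref{eq:checks}, and $\alpha_j\in\KK$. Hence
\[
\Tr(\xi^i\bar y_0)=-\sum_{j=1}^N\alpha_j^i\Tr(\bar y_j),\quad0\le i<r.
\]
Since $1,\xi,\ldots,\xi^{r-1}$ is a basis of $\FF$ over $\KK$, these traces determine $\bar y_0$. This is the repair method of \cite{GW,TYB}. The user obtains $z_l^{(\theta)}$ for $l<\nu$, and then $z_\nu^{(\theta)}$ from $y_0^{(\theta)}$.

Every node sees independent uniform vectors, whatever the request, so the protocol is private. Counting the download per stripe and using $N+1-r\le k$, we get, for every $f$,
\begin{equation}\label{eq:good}
\const{D}_f(\code{C}_\xi)\le\frac{\nu k}{\nu-1}+(\nu-1)\Bigl(\nu+\frac Nr\Bigr).
\end{equation}

\subsection{Converse for $\code{C}_{\alpha_0}$}

To learn the shares, the user must either download data on all files from the share nodes or cancel the undesired files using information about $y_0$. The next theorem bounds the cost of every combination of the two.

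\begin{theorem}\label{thm:bad}
With $\mu$ as in \eqref{eq:mu},
\[
\const{D}_f(\code{C}_{\alpha_0})\ge(\nu-1)\min\{f,\mu\}.
\]
\end{theorem}
\begin{IEEEproof}
Consider any PIR protocol. Let $B=(B_1,\ldots,B_\nu)$ be the responses of the share nodes. In this proof, $A_j$ denotes the joint response of the copies of $y_j$, and $A=(A_1,\ldots,A_N)$. Split the download accordingly as $D=D_B+D_A$.

By \eqref{eq:privacy}, the numbers $\II(X^{(m)};B_l|Q)$ do not depend on the request. Since the files are independent, their sum over $m$ is at most $\HH(B_l|Q)$. So there is an index $\theta$ with
\begin{equation}\label{eq:theta}
\sum_{l=1}^\nu\II(X^{(\theta)};B_l|Q)\le D_B/f.
\end{equation}
Let the user request this file. Let $V$ consist of $Q$ and the symbols $y_0,\ldots,y_N$ of all stripes of file $\theta$, and let $W=(Q,X^{(\theta)})$. Let $Y_j$ consist of the symbols $y_j$ of all stripes of the other files.

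Given $V$, the file $X^{(\theta)}$ has entropy $(\nu-1)\beta$ and is independent of $A$. By recovery,
\begin{align*}
(\nu-1)\beta&=\II(X^{(\theta)};B|A,V)\\
&\le\sum_l\HH(B_l|Q)-\HH(B|A,W)\\
&=\sum_l\HH(B_l|Q)-\HH(B|W)+\II(A;B|W).
\end{align*}
In a uniform codeword, $y_0$ is uniform, and given $y_0,\ldots,y_N$ the shares are uniform subject to their sum being $y_0$. This has two consequences. First, the shares are mutually independent, so $\HH(B|W)=\sum_l\HH(B_l|W)$. Second, $A$ and $B$ are independent given $(Y_0,W)$, so $\II(A;B|W)\le\II(A;Y_0|W)$. With \eqref{eq:theta}, we obtain
\begin{equation}\label{eq:split}
(\nu-1)\beta\le D_B/f+\II(A;Y_0|W).
\end{equation}

For $\alpha=\alpha_0$, all coefficients in \eqref{eq:checks} lie in $\KK$. After expansion in a basis of $\FF$ over $\KK$, the tuple $(Y_0,\ldots,Y_N)$ therefore consists of $L=r\beta(f-1)$ independent uniform codewords of $\code{R}$. It is independent of $W$, and for each fixed value of $W$, the response $A_j$ is a function of $Y_j$. Applying Theorem~\ref{thm:repair} to each value of $W$ and averaging gives
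\[
\II(A;Y_0|W)\le\frac1\mu\sum_{j=1}^N\HH(A_j|W)\le D_A/\mu.
\]
Now \eqref{eq:split} gives $(\nu-1)\beta\le D/\min\{f,\mu\}$.
\end{IEEEproof}

\subsection{The Gap Between the Capacities}

Given a large dimension $k$ and an integer $\nu$ with $2\le\nu\le\lceil\sqrt k\,\rceil$, choose
\[
r=\lceil\sqrt k\log k\rceil,\quad N=k+r-\nu,\quad t=\lfloor N/\log k\rfloor.
\]
Then $2\le r<t\le N/2$ for large $k$. As $k\to\infty$, uniformly in $\nu$, we have $N'\sim N\sim k$, $\log q_0\sim\log k$, and $\log(t/r)\sim\frac12\log k$. Hence $\mu\sim k/2$ and $\nu N/r=o(k)$. By \eqref{eq:good} and Theorem~\ref{thm:bad},
\begin{align}
\const{D}_f(\code{C}_\xi)&\le\Bigl(\frac{\nu}{\nu-1}+\frac{\nu^2}{k}+o(1)\Bigr)k&&\text{for all }f,\label{eq:g}\\
\const{D}_f(\code{C}_{\alpha_0})&\ge\Bigl(\frac12-o(1)\Bigr)(\nu-1)k&&\text{for }f\ge k/2.\label{eq:b}
\end{align}
The error terms do not depend on $f$, so both bounds also hold for $f=\infty$.

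\begin{theorem}\label{thm:main}
Let $k$ be an integer, let $f$ be an integer or $\infty$, and suppose that $M=\min\{k,f\}$ is sufficiently large. There are two linear codes $\code{C}$ and $\code{C}'$ of dimension $k$ and minimum distance two, with the same length, field, and information sets, such that
\[
\const{C}_f(\code{C})\ge\frac12-o(1)
\quad\text{and}\quad
\const{C}_f(\code{C}')\le\frac{2+o(1)}{\sqrt M}.
\]
The terms $o(1)$ depend only on $M$ and vanish as $M\to\infty$.
\end{theorem}
\begin{IEEEproof}
Write $k$ as a sum of integers $k_i$ with $M\le k_i<2M$. For each $k_i$, construct the pair of codes above with $\nu=\lceil\sqrt{k_i}\,\rceil$. Since $f\ge M>k_i/2$, \eqref{eq:g} and \eqref{eq:b} show that the first code has cost at most $(2+o(1))k_i$ and the second has cost at least $(1/2-o(1))k_i\sqrt M$.

Regard all these codes as codes over a common finite extension field. Let $\code{C}$ be the direct sum of the first codes and $\code{C}'$ the direct sum of the second codes. They have the same information sets by Lemma~\ref{lem:same}. By Lemma~\ref{lem:sum}, $\const{D}_f(\code{C})\le(2+o(1))k$ and $\const{D}_f(\code{C}')\ge(1/2-o(1))k\sqrt M$.
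\end{IEEEproof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:upper} together determine the order of the largest gap.

\begin{corollary}\label{cor:order}
Let $\Gamma(k,f)$ be the supremum of $\const{C}_f(\code{C})/\const{C}_f(\code{C}')$ over all pairs of linear codes of dimension $k$ and minimum distance at least two that have the same length and information sets. As $M=\min\{k,f\}\to\infty$,
\[
\Bigl(\frac14-o(1)\Bigr)\sqrt M\le\Gamma(k,f)\le\sqrt M+2.
\]
For $f=\infty$, the upper bound improves to $\sqrt k/2+2$.
\end{corollary}

Consider any rate that is computed from $f$, the field, and the information sets, and that is achievable for all linear codes. It takes the same value on the two codes of Theorem~\ref{thm:main}, so it falls short of $\const{C}_f(\code{C})$ by a factor of at least $(1/4-o(1))\sqrt M$. Likewise, any general converse bound computed from these data exceeds $\const{C}_f(\code{C}')$ by at least that factor.

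Taking $\nu=\lceil k^{1/3}\rceil$ in \eqref{eq:g} and \eqref{eq:b} makes the additive gap approach its largest possible value.

\begin{corollary}\label{cor:zeroone}
For every $\varepsilon>0$ and all sufficiently large $k$, there are codes $\code{C}_\xi$ and $\code{C}_{\alpha_0}$ of dimension $k$, with the same information sets, such that
\[
\const{C}_f(\code{C}_\xi)\ge1-\varepsilon
\quad\text{and}\quad
\const{C}_f(\code{C}_{\alpha_0})\le\varepsilon
\]
for all $f\ge k/2$.
\end{corollary}

We remark that the low code rate of the construction is not essential. The proof of Theorem~\ref{thm:bad} does not use the number of copies of $y_j$. With two copies instead of $\nu$, Step~1 of the protocol costs at most $2k$ per stripe. The code rate then tends to $1/2$, and the capacities in Theorem~\ref{thm:main} still differ by a factor of at least $(1/6-o(1))\sqrt M$.

\section{Conclusion}

For noncolluding nodes and linear codes of minimum distance at least two, we showed that the largest ratio between the PIR capacities of two codes with the same information sets has order $\sqrt{\min\{k,f\}}$. The generalized Hamming weights already determine the capacity to this accuracy. Any general approximation of better order must therefore use the coefficients of the code. The lower bound rests on an inequality for nonlinear repair of RS codes that holds for any number of codewords. We did not determine the leading constant of the ratio, which for $f=\infty$ lies between $1/4$ and $1/2$.

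\end{document}
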